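# A Short Proof of the Hardness of Bilevel Coherent Risk Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein proved that bilevel risk programming is $\mathcal{NP}$-hard for the mean-semideviation with any fixed rational weight $\gamma\in(0,1]$, and for the average value at risk at any fixed rational level $\alpha\in(0,1)$. We derive both results from one direct reduction from 3-satisfiability. The only fact needed about each measure, beyond positive homogeneity, is that some two-outcome gamble has negative risk once it is offered and positive risk beforehand. The reduction uses two scenarios and three sample paths, and it gives strong $\mathcal{NP}$-hardness. A separate short argument, allowing a number of sample paths that depends on the measure, extends strong $\mathcal{NP}$-hardness to every fixed law-invariant coherent risk measure on finite spaces with rational probabilities, other than the expectation and the worst outcome.

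## 1 Introduction

We study a linear decision problem in which uncertainty is resolved in two steps. A finite set $\Omega$ of *sample paths*, with positive probabilities $\mathrm P\{\omega\}$, is divided into *scenarios* by a partition $\mathcal S$. Decisions are made at three times:

- Before anything is known, one chooses $x_1$ at cost $c_1^\top x_1$, subject to $A_{11}x_1\le b_1$.
- On learning the scenario $S$, one chooses $x_2(S)$ at cost $c_2(S)^\top x_2(S)$, subject to
$$A_{21}(S)x_1+A_{22}(S)x_2(S)\le b_2(S).\tag{1}$$
- On learning the sample path $\omega\in S$, one chooses $x_3(\omega)$ at cost $c_3(\omega)^\top x_3(\omega)$, subject to
$$A_{31}(\omega)x_1+A_{32}(\omega)x_2(S)+A_{33}(\omega)x_3(\omega)\le b_3(\omega).\tag{2}$$

Random costs are compared by a *coherent risk measure* $\rho$ [1]. This is a real-valued function of random variables that is monotone and convex, and satisfies $\rho(X+a)=\rho(X)+a$ for $a\in\mathbb R$ (translation invariance) and $\rho(tX)=t\rho(X)$ for $t\ge0$ (positive homogeneity). Throughout, $\rho$ is defined on the random variables of all finite spaces with rational probabilities, and it is *law invariant*: $\rho(X)$ depends only on the distribution of $X$. The two main examples are the mean-semideviation and the average value at risk,

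$$\mathrm{MSD}_\gamma(X)=\mathbb E[X]+\gamma\,\mathbb E\big[[X-\mathbb E[X]]_+\big],\qquad \mathrm{AVaR}_\alpha(X)=\frac1\alpha\int_{1-\alpha}^1F_X^{-1}(\nu)\,d\nu,$$

where $F_X^{-1}(\nu)=\inf\{x\mid \mathrm P\{X\le x\}\ge\nu\}$ is the quantile function. As in [4], $X\wedge_pX'$ denotes the lottery that yields $X$ with probability $p$ and $X'$ otherwise, according to an independent coin toss.

A plan that minimizes risk at the outset may cease to do so once the scenario is known. Eckstein's model [4] therefore admits only plans that remain optimal in every scenario. Let $Z$ be the total cost of the three decisions. Let $Z_S$ be the cost remaining in scenario $S$, which equals $c_2(S)^\top x_2(S)+c_3(\omega)^\top x_3(\omega)$ with probability $\mathrm P\{\omega\}/\mathrm P\{S\}$ for $\omega\in S$. Writing $x_3(S)=(x_3(\omega))_{\omega\in S}$, the model is

$$\begin{array}{ll}\min&\rho(Z)\\ \mathrm{ST}&A_{11}x_1\le b_1\\ &\big(x_2(S),x_3(S)\big)\in\operatorname{Arg\,min}\big\{\rho(Z_S)\ \big|\ \text{(1), and (2) for all }\omega\in S\big\}\quad\forall\,S\in\mathcal S.\end{array}\tag{3}$$

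The outer problem belongs to the *leader*. Each inner problem, in which $x_1$ is fixed, belongs to a *follower*.

> **Problem Class** BLRP($\rho$): **Bilevel Risk Programming**
>
> **Parameter:** The risk measure $\rho$.
>
> **Input:** The set $\Omega$, the partition $\mathcal S$, and rational values for all the probabilities, vectors and matrices above.
>
> **Output:** An optimal solution of (3).

In the classes BLRP($\mathrm{MSD}_{(0,1]}$) and BLRP($\mathrm{AVaR}_{(0,1)}$), the rational number $\gamma$ or $\alpha$ is part of the input. A class is *strongly* $\mathcal{NP}$-hard if it remains $\mathcal{NP}$-hard when all numerators and denominators are written in unary.

The main theorem of [4] states that BLRP($\mathrm{MSD}_\gamma$) and BLRP($\mathrm{AVaR}_\alpha$) are $\mathcal{NP}$-hard for all rational $\gamma\in(0,1]$ and $\alpha\in(0,1)$, and hence that the two variable-parameter classes are too. Its proof passes from number partition to an "oppositional" bilevel program, and from there to a "block-scaled" one. It then embeds the latter in a scenario tree, separately for each measure, using large fixed costs and estimates that make the risk measure affine on the feasible set. Eckstein, Eskandani and Fan [5] developed the model further. We have not examined the proofs in that later work, so our comparisons are with the proof in [4], the simplest we know of.

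The proof below needs no intermediate problem classes, large costs or estimates. It starts from a random cost $Y$ with

$$\rho(Y)<0<\rho(Y\wedge_p0).\tag{4}$$

A follower who is offered the gamble $Y$ stakes as much on it as possible. The leader, for whom the offer occurs only with probability $p$, wants the stake to be as small as possible. Positive homogeneity alone makes both objectives linear in the stake.

The ingredients have precedents. Condition (4) is a failure of *weak acceptance consistency*, a property studied by Weber [12] and by Artzner et al. [2], and AVaR is well known to lack it. Eckstein [4] remarks in closing that his instances exhibit a reversal of preferences; here such a reversal is the starting point. Penalizing fractional values through a follower who computes $\min\{u_i,1-u_i\}$ is a standard device [3], also used in [4]. Strong $\mathcal{NP}$-hardness of linear min-max problems is due to Hansen, Jaumard and Savard [7]. The only result that our proof of the main theorem takes from the literature, however, is the $\mathcal{NP}$-completeness of 3-satisfiability.

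The sections proceed in this order:

- Section 2 shows that (4) implies strong $\mathcal{NP}$-hardness.
- Sections 3 and 4 give a gamble satisfying (4) for MSD and for AVaR, which completes the proof of the main theorem.
- Section 5, which that proof does not need, treats other law-invariant measures.
- Section 6 comments on the scope of the results.

## 2 Bilevel Risk Programming Complexity Revisited

We reduce from the following $\mathcal{NP}$-complete problem [6].

> **Problem Class** 3SAT: **3-Satisfiability**
>
> **Input:** A conjunction of clauses in Boolean variables $v_1,\dots,v_n$, each clause a disjunction of three literals.
>
> **Output:** Whether some truth assignment satisfies every clause.

For $u\in[0,1]^n$, give the literal $v_i$ the value $u_i$ and its negation the value $1-u_i$. Let $U$ be the polytope of all $u\in[0,1]^n$ for which the three values in each clause sum to at least $1$. It contains $(\frac12,\dots,\frac12)$, and its binary points are exactly the satisfying assignments. The continuous function

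$$\tau(u)=\frac1n\sum_{i=1}^n\min\{u_i,1-u_i\}$$

attains its minimum over $U$. It is nonnegative on $U$ and vanishes exactly at the binary points. Hence, for any minimizer $u^*$ of $\tau$ over $U$,

$$\text{the formula is satisfiable}\iff u^*\in\{0,1\}^n.\tag{5}$$

**Proposition 1** *Suppose that (4) holds for some rational $p\in(0,1)$ and some random variable $Y$ taking two rational values with rational probabilities. Then* BLRP($\rho$) *is strongly $\mathcal{NP}$-hard, even with two scenarios and three sample paths.*

**Proof.** Let $y_1,y_2$ be the values of $Y$. Given a 3SAT formula, build the following instance.

- The first-stage decision is $u\in U$, at no cost.
- Scenario $S_1=\{\omega_1,\omega_2\}$ has probability $p$. Its decision is $w\in\mathbb R^n$, at no cost, subject to $0\le w_i\le u_i$ and $w_i\le1-u_i$ for all $i$. We call $t=\frac1n\sum_iw_i$ the *stake*.
- For $k=1,2$, path $\omega_k$ has conditional probability $\mathrm P\{Y=y_k\}$. It has one final variable, with unit cost, subject to the linear equation $x_3(\omega_k)=y_kt$.
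- Scenario $S_2=\{\omega_3\}$ has probability $1-p$, and all its variables are fixed at zero.

Since $Y$ and $p$ are fixed, the instance can be written in polynomial time, even in unary.

The follower in $S_1$ minimizes $\rho(tY)=t\rho(Y)$. As $\rho(Y)<0$, the unique optimal response is $w_i=\min\{u_i,1-u_i\}$ for all $i$, which gives $t=\tau(u)$. The leader therefore minimizes

$$\rho\big((\tau(u)Y)\wedge_p0\big)=\tau(u)\,\rho(Y\wedge_p0)$$

over $u\in U$. As $\rho(Y\wedge_p0)>0$, the optimal first-stage decisions are exactly the minimizers of $\tau$ over $U$. So an optimal solution exists, and by (5) any optimal solution decides the formula. □

## 3 Hardness of Bilevel MSD Risk Models

**Proposition 2** BLRP($\mathrm{MSD}_\gamma$) *is strongly $\mathcal{NP}$-hard for each rational $\gamma\in(0,1]$.*

**Proof.** Let $Y$ equal $8-5\gamma$ or $-8-3\gamma$, each with probability $\frac12$. Its mean is $-4\gamma$, so

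$$\mathrm{MSD}_\gamma(Y)=-4\gamma+\gamma\cdot\frac{8-\gamma}{2}=-\frac{\gamma^2}{2}<0.$$

The lottery $Y\wedge_{1/2}0$ has mean $-2\gamma$. It exceeds this mean by $8-3\gamma$ with probability $\frac14$, exceeds it by $2\gamma$ with probability $\frac12$, and otherwise lies below it. So

$$\mathrm{MSD}_\gamma(Y\wedge_{1/2}0)=-2\gamma+\gamma\Big(\frac{8-3\gamma}{4}+\gamma\Big)=\frac{\gamma^2}{4}>0.$$

Proposition 1 applies with $p=\frac12$. □

## 4 Hardness of Bilevel AVaR Risk Models

**Proposition 3** BLRP($\mathrm{AVaR}_\alpha$) *is strongly $\mathcal{NP}$-hard for each rational $\alpha\in(0,1)$.*

**Proof.** Let $Y$ equal $1$ with probability $\alpha/2$ and $-2$ otherwise. Its quantile function is $-2$ on the lower half of $(1-\alpha,1]$ and $1$ on the upper half, so

$$\mathrm{AVaR}_\alpha(Y)=-\tfrac12<0.$$

The lottery $Y\wedge_{1-\alpha}0$ is negative with probability less than $1-\alpha$. On $(1-\alpha,1]$, its quantile function is therefore $1$ on an interval of length $(1-\alpha)\alpha/2$ and $0$ elsewhere. So

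$$\mathrm{AVaR}_\alpha(Y\wedge_{1-\alpha}0)=\tfrac{1-\alpha}{2}>0.$$

Proposition 1 applies with $p=1-\alpha$. □

**Corollary 4** BLRP($\mathrm{MSD}_{(0,1]}$) *and* BLRP($\mathrm{AVaR}_{(0,1)}$) *are strongly $\mathcal{NP}$-hard.*

**Proof.** Restrict the input to $\gamma=\frac12$ or $\alpha=\frac12$, and apply Proposition 2 or 3. □

This completes the proof of the main theorem of [4], namely its Propositions 3 and 5 and Corollaries 4 and 6.

## 5 Hardness of Other Law-Invariant Risk Models

The reduction works whenever the follower's risk strictly decreases with the stake and the leader's strictly increases. We now show that, if fixed background costs are allowed, this can be arranged for every law-invariant coherent $\rho$ except the expectation $\mathbb E$ and the worst outcome $\max$. The same two exceptions appear in Shapiro's characterization of composable risk measures [11]; see also Kupper and Schachermayer [8]. The idea of exploiting two objectives that are not collinear comes from Marcotte and Savard [9] and from [4].

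For $z\in\mathbb R^m$, let $\rho_m(z)$ be the risk of a cost taking the values $z_1,\dots,z_m$ on $m$ equally likely paths. The function $\rho_m$ is symmetric, finite and convex. We use the standard fact that a finite convex function on $\mathbb R^m$ is continuous, and is differentiable on a dense set [10, Corollary 10.1.1 and Theorem 25.5].

Put $\lambda=\rho_2(1,0)$. Symmetry and convexity give $\lambda\ge\rho_2(\frac12,\frac12)=\frac12$, so we may define $\kappa=(1-\lambda)/\lambda$. By translation invariance and positive homogeneity,

$$\rho_2(a,b)=b+\lambda(a-b)=\lambda(a+\kappa b)\qquad\text{whenever }a\ge b.\tag{6}$$

**Proposition 5** *Let $\rho$ be a law-invariant coherent risk measure on finite spaces with rational probabilities, equal to neither $\mathbb E$ nor $\max$. Then there are $m\ge3$, indices $i<j$, and $z,d\in\mathbb Q^m$, with $d$ zero outside $\{i,j\}$, such that*

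$$z_i>z_j,\qquad z_i+d_i>z_j+d_j,\qquad d_i+\kappa d_j<0,\qquad\rho_m(z-d)<\rho_m(z).\tag{7}$$

**Proof.** For $m\ge3$, call $z\in\mathbb R^m$ *regular* if $z_1>\dots>z_m$ and $\rho_m$ is differentiable at $z$. Write $q$ for the gradient at such a point. Differentiating the identities of translation invariance and positive homogeneity gives $\sum_kq_k=1$ and $\rho_m(z)=q^\top z$.

Suppose that, for every $m\ge 3$ and every regular $z$, we have $q_j=\kappa q_i$ for all $i<j$. Then $q=q_1(1,\kappa,\dots,\kappa)$ with $q_1\ne0$, and $q_3=\kappa q_2$ forces $\kappa=\kappa^2$. If $\kappa=1$, then $\rho_m(z)$ is the mean of the coordinates at every regular point. If $\kappa=0$, it is their maximum. By density, continuity and symmetry, the same formula holds on all of $\mathbb R^m$. Now $\kappa$ does not depend on $m$, and every finite distribution with rational probabilities can be realized on $m$ equally likely paths for some $m\ge3$. Thus $\rho=\mathbb E$ or $\rho=\max$, a contradiction.

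So $q_j\ne\kappa q_i$ for some regular $z$ and some $i<j$. The vectors $(1,\kappa)$ and $(q_i,q_j)$ are then linearly independent, so some $d$ that is zero outside $\{i,j\}$ satisfies

$$d_i+\kappa d_j<0<q^\top d.$$

Multiplying $d$ by a sufficiently small positive number yields (7). These four inequalities are strict and involve continuous functions, so they persist when $z$, $d_i$ and $d_j$ are replaced by nearby rationals. □

**Proposition 6** *For each fixed $\rho$ satisfying the assumptions of Proposition 5,* BLRP($\rho$) *is strongly $\mathcal{NP}$-hard, even with two scenarios and a number of sample paths that depends only on $\rho$.*

**Proof.** Fix $m,i,j,z,d$ as in Proposition 5. They do not depend on the 3SAT formula, so they are constants of the reduction. Take $m$ equally likely paths, let $S_1=\{\omega_i,\omega_j\}$, and let $S_2$ contain the rest. Keep the first- and second-stage decisions from the proof of Proposition 1. Give each path $\omega_k$ one final variable, with unit cost, subject to $x_3(\omega_k)=z_k+td_k$. In $S_2$ this is the constant $z_k$.

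Every feasible stake lies in $[0,1]$, so $z_i+td_i>z_j+td_j$ by (7). By (6), the follower in $S_1$ minimizes

$$\lambda(z_i+\kappa z_j)+t\lambda(d_i+\kappa d_j).$$

This is strictly decreasing in $t$, so again $t=\tau(u)$. The leader then minimizes $g(\tau(u))$, where $g(t)=\rho_m(z+td)$. Since $g$ is convex and $g(-1)<g(0)$, it is strictly increasing on $[0,\infty)$. The optimal first-stage decisions are thus the minimizers of $\tau$ over $U$, and (5) applies. □

## 6 Concluding Remarks

In all the instances constructed here, the variables are bounded and each follower has exactly one optimal response to each feasible first-stage decision. The hardness therefore does not depend on whether followers break ties for or against the leader. In the instances of Propositions 2 and 3, the optimal value is zero for satisfiable formulas and positive otherwise. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm approximates that value within any multiplicative factor.

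Eckstein [4] conjectured that his results extend to families of risk measures with a polyhedral dual form, and noted that the cases $\mathbb E$ and $\max$ reduce to linear programming. Apart from those two cases, Proposition 6 establishes hardness for all law-invariant coherent measures, polyhedral or not. It makes no claim about measures that are not law invariant.
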